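# MINIMAX EDGE RECONSTRUCTION FROM RANDOMLY SHIFTED LINES UNDER BIASED AND DEPENDENT NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract**

An image with an edge of Hölder smoothness $\gamma>1$ is observed on a grid of $n$ points whose lines are shifted independently and uniformly over two pixel widths. The errors are independent of the shifts and have $L^q$-norms at most $\sigma$, where $\sigma\ge1$. They may be biased and dependent in any way. For $2\le q<\infty$ we prove that the minimax risk is of order $\min\{1,(\sigma^2/n)^{\gamma/(\gamma+1)}+(\sigma/\sigma_n)^q\}$, where $\sigma_n=n^{(\gamma-1)/(4\gamma)}$. For bounded errors the white-noise rate holds up to a small multiple of $\sigma_n$, while above a large multiple of $\sigma_n$ the observations are asymptotically useless.

AMS Subject Classification: 62G05, 62C20.

Key words and phrases: edge estimation, randomly shifted grid, dependent errors, minimax lower bound, phase transition.

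## 1. Introduction

Korostelev and Tsybakov (1992), cited below as KT, studied the reconstruction of an image from a grid whose lines are shifted at random. For an edge of smoothness $\gamma>1$ and i.i.d. Gaussian errors they gave a linewise procedure with the minimax rate $n^{-\gamma/(\gamma+1)}$. This rate cannot be improved. We ask how far the assumption on the errors can be relaxed.

Minimax results on edges are usually proved for independent observations (Korostelev and Tsybakov (1993), Mammen and Tsybakov (1995)). This includes recent methods that need no parametric model for the intensities (Syring and Martin (2020), Kim and Ohn (2026)). A detector, however, may have stripes, uncalibrated cells or a trace of an earlier picture. Such errors can erase the true edge and draw a false one.

The shifts offer a defence, because the true edge responds to them and the errors do not. Randomization against arbitrary noise is known in linear regression (Goldenshluger and Polyak (1993)). Random designs can also remove the effect of long-range dependence in nonparametric regression (Csörgő and Mielniczuk (1999), Efromovich (1999)). There a design point may fall anywhere, which destroys the spatial pattern of the errors. Here a point moves by at most two pixels, and the pattern survives.

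We let the shifts range over two pixels instead of one. For i.i.d. errors this is equivalent to the experiment of KT. For general errors one pixel is not enough (Example 3.1). We assume that the errors are independent of the shifts and have $L^q$-norms at most $\sigma$, with $q\ge2$ and $\sigma\ge1$. Put

$$\sigma_n=n^{(\gamma-1)/(4\gamma)}.$$

For finite $q$ we find the order of the minimax risk uniformly in $\sigma$ (Theorem 4.3). In particular, for fixed $\sigma$ the rate of KT holds if and only if $q\ge4\gamma^2/(\gamma^2-1)$.

For bounded errors there is an abrupt transition (Theorem 4.5). If $\sigma\le c\sigma_n$, the risk has the white-noise order $(\sigma^2/n)^{\gamma/(\gamma+1)}$, which is $O(n^{-1/2})$. If $\sigma\ge C\sigma_n$, no estimator is asymptotically better than one that ignores the data. We do not determine the risk between these two multiples of $\sigma_n$. All the rates are attained by one polynomial-time estimator, which needs the smoothness parameters but not $q$ or $\sigma$. We know of no earlier minimax rates for edges under errors of this generality.

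Two further ideas are borrowed. The estimator searches over chains of polynomials, in the manner of the "good continuation" graphs of Arias-Castro, Donoho and Huo (2006). The main lower bound applies the second moment method to an unpredictable multiscale path. This follows Arias-Castro, Candès, Helgason and Zeitouni (2008), who treated lattice paths and built on Benjamini, Pemantle and Peres (1998) and Häggström and Mossel (1998).

## 2. Edge Estimation with General Errors

Fix $\gamma>1$, $L>0$ and $0<h<1/2$, and let $k$ be the largest integer less than $\gamma$. Let $\Sigma$ consist of the functions $g$ on $[0,1]$ with $h<g<1-h$ and

$$|g^{(k)}(x)-g^{(k)}(x')|\le L|x-x'|^{\gamma-k}.$$

The image with edge $g$ is $G=\{(x_1,x_2)\in[0,1]^2:x_2\le g(x_1)\}$. With $n=N^2$, we observe

$$X_{ij}=\Big(\frac iN,\ \frac{j-U_i}{N}\bmod 1\Big),\qquad Y_{ij}=I(X_{ij}\in G)+\xi_{ij},\qquad i,j=1,\dots,N, \tag{2.1}$$

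where the $U_i$ are independent and uniform on $[0,2]$.

In KT the $U_i$ are uniform on $[0,1]$. Replacing $U_i>1$ by $U_i-1$ only rotates the labels of the points on line $i$. Hence the two experiments are equivalent when the errors are i.i.d.

As in KT, the array $\xi=(\xi_{ij})$ is always independent of $(U_1,\dots,U_N)$. Thus $\xi_{ij}$ belongs to the detector cell $(i,j)$, not to the point of the scene at which that cell looks. For $2\le q\le\infty$, let $\Xi(q,\sigma)$ be the class of all joint laws of $\xi$ with

$$\|\xi_{ij}\|_{L^q}\le\sigma\quad\text{for all }i,j.$$

It contains, for example, every deterministic array bounded by $\sigma$.

Write $d(G,G')$ for the area of the symmetric difference, and define

$$\mathcal R_n(q,\sigma)=\inf_{\hat G}\ \sup_{g\in\Sigma}\ \sup_{\Xi(q,\sigma)}E\,d(G,\hat G).$$

The estimator $[0,1]\times[0,1/2]$ shows that $\mathcal R_n(q,\sigma)\le1/2-h$.

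Throughout, $n\ge n_0(\gamma,L,h)$. Positive constants $c,C$ depend only on $\gamma,L,h$, and also on $q$ in statements about finite $q$. The symbol $\asymp$ means that two quantities agree up to such constants. Note that $\sigma_n^2=N^{1-1/\gamma}$.

Put $\tau_i=Ng(i/N)$. Almost surely,

$$I(X_{i1}\in G)=I(U_i\le1),\qquad I(X_{ij}\in G)=I(U_i\ge j-\tau_i),\quad j\ge2. \tag{2.2}$$

We shall use the following consequence of the triangle inequality. If two laws $P_1,P_2$ of the data are within $\eta$ in total variation, then for any sets $G_1,G_2$ and any estimator,

$$E_1d(G_1,\hat G)+E_2d(G_2,\hat G)\ge(1-\eta)\,d(G_1,G_2). \tag{2.3}$$

## 3. Limits of Reconstruction

Two examples show that both the range of the shifts and the procedure of KT must be changed.

**3.1. Example.** Suppose that the $U_i$ are uniform on $[0,1]$. If $g\equiv j_1/N$ with $j_1$ an integer, then $I(X_{ij}\in G)=I(j\le j_1)$ almost surely. Take two such edges with $j_1<j_2$. Add the errors $\frac12I(j_1<j\le j_2)$ to the lower image and subtract them from the upper one. The data coincide. Letting $j_1/N\to h$ and $j_2/N\to1-h$ in (2.3), we see that the minimax risk tends to $1/2-h$ even for errors bounded by $1/2$.

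**3.2. Example.** In model (2.1), let $j_0=\lfloor N/2\rfloor$. Take any $g$ with $\min_i\tau_i\ge j_0+6$, and put $\xi_{ij}=-I(j_0<j\le\tau_i)$. Read upwards, each line contains ones up to pixel $j_0$, then at least six zeros, then at most two ones, and then zeros.

The least squares change-point estimator stops at the false edge, whether it uses the whole line or its odd or even points. The extra observation kept by the modified procedure of KT is also taken there. None of these statistics depends on $g$, so no estimator based on them is uniformly consistent.

We turn to bounds for all estimators. They use bounded errors whose law changes little under a unit translation.

**3.3. Lemma.** *For each integer $M\ge1$ there is a symmetric law $\nu_0$ on the integers $|z|<M$ such that, with $\nu_1(z)=\nu_0(z-1)$ and $\mu=(\nu_0+\nu_1)/2$,*

$$\rho:=\sum_z\big(\sqrt{\nu_0(z)}-\sqrt{\nu_1(z)}\big)^2\le\frac3{M^2},\qquad \int\Big(\frac{d\nu_e}{d\mu}\Big)^2d\mu\le1+\rho,\quad e=0,1.$$

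**Proof.** Take $\nu_0(z)=3(M-|z|)_+^2/(2M^3+M)$. The first sum has $2M$ nonzero terms, each equal to $3/(2M^3+M)$. The integral equals $1+\sum(\nu_0-\nu_1)^2/(2\nu_0+2\nu_1)$, and $(\sqrt{\nu_0}+\sqrt{\nu_1})^2\le2\nu_0+2\nu_1$. ∎

Fix a smooth function $\varphi$ supported in $(0,1)$, with $0\le\varphi\le1$ and $\varphi=1$ on $[1/3,2/3]$. The first bound is the usual Assouad argument.

**3.4. Lemma.** *If $1\le\sigma^2\le n$, then $\mathcal R_n(\infty,\sigma)\ge c(\sigma^2/n)^{\gamma/(\gamma+1)}$.*

**Proof.** Let the errors be i.i.d. with law $\nu_0$, where $M=\lfloor\sigma\rfloor$. Then $\rho\le12/\sigma^2$. Put $b=\lceil(n/\sigma^2)^{1/(\gamma+1)}\rceil\le N$ and

$$g_\omega(x)=\frac12+\kappa b^{-\gamma}\sum_{l=0}^{b-1}\omega_l\,\varphi(bx-l),\qquad\omega\in\{0,1\}^b.$$

These functions belong to $\Sigma$ if the constant $\kappa\le1/96$ is small enough.

Changing one $\omega_l$ affects at most $2N/b$ lines. On each, the expected number of design points between the two edges is at most $\kappa Nb^{-\gamma}$. Condition on the shifts and use subadditivity of the squared Hellinger distance. That squared distance between the two laws is then at most $2\kappa\rho nb^{-\gamma-1}\le1/4$, so their total variation distance is at most $1/2$.

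Apply (2.3) in each of the $b$ vertical slices and average over $\omega$. The risk is at least $cb^{-\gamma}$. ∎

For the main lower bound we need a smooth random curve that is unlikely to follow any given path for long.

**3.5. Lemma.** *There are a constant $c_1>0$, numbers $\epsilon_n\to0$ and random functions $W$ on $[0,1]$ with the following properties. One has $0\le W\le\epsilon_n$, and $W$ satisfies the Hölder condition defining $\Sigma$. Uniformly in $y\in\mathbb R^N$, the count*

$$Z(y)=\operatorname{card}\{i:|NW(i/N)-y_i|<2\}$$

*satisfies*

$$E\,(1+c_1\sigma_n^{-2})^{Z(y)}\le1+o(1). \tag{3.1}$$

**Proof.** Put $\beta=(1+\gamma)/2$, so that $1<\beta<\gamma$. Choose an integer $S$ such that $\theta=2^{-S}$ lies in $[N^{-1/\gamma},2N^{-1/\gamma})$. Define

$$W(x)=\sum_{s=0}^S\alpha_s\sum_{l\in\mathbb Z}w_{sl}\,\varphi(2^sx-l/3),\qquad\alpha_s=\kappa\,\theta^{\gamma-\beta}2^{-s\beta},$$

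where the $w_{sl}$ are independent and uniform on $[0,1]$.

At each level, a point belongs to at most three supports. Hence $0\le W\le C\theta^{\gamma-\beta}\to0$. The Hölder seminorm of $W^{(k)}$ is at most

$$C\sum_{s\le S}\alpha_s2^{s\gamma}=C\kappa\sum_{s\le S}(2^s\theta)^{\gamma-\beta}\le L$$

for a small constant $\kappa$.

Let $A_i=\{|NW(i/N)-y_i|<2\}$. We claim that for $i_1<\dots<i_r$,

$$P(A_{i_1}\cap\dots\cap A_{i_r})\le C\theta^\beta\prod_{a=2}^rp(i_a-i_{a-1}), \tag{3.2}$$

where $p(z)=1$ for $z<N\theta$ and $p(z)=C(N\theta/z)^\beta$ otherwise.

To see this, retain the index $a=1$ and assign it the level $s_1=0$. Retain an index $a\ge2$ only if $i_a-i_{a-1}\ge N\theta$, and assign it the level $s_a\le S$ with

$$2^{-s_a}\le(i_a-i_{a-1})/N<2^{1-s_a}.$$

For each retained $a$, select a bump of level $s_a$ that equals $1$ at $i_a/N$. Its support has length at most $2^{-s_a}$, so it vanishes at $i_b/N$ for all $b<a$. In particular, the selected bumps are distinct.

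Condition on all unselected coefficients. For retained $a$, the value $W(i_a/N)$ does not involve the coefficients selected for later indices. It is affine in its own selected coefficient, with slope $\alpha_{s_a}$. Integrate the selected coefficients from last to first. Since $N\theta^\gamma\ge1$, each integration gives a factor at most

$$\frac4{N\alpha_{s_a}}\le\frac4\kappa\,(2^{s_a}\theta)^\beta.$$

This proves (3.2).

Since $\beta>1$, we have $\sum_{z\ge1}p(z)\le CN\theta\le C\sigma_n^2$. Choose $c_1$ so that $\lambda=c_1\sigma_n^{-2}$ satisfies $\lambda\sum_zp(z)\le1/2$. Expanding the product $\prod_i(1+\lambda I(A_i))$ and using (3.2), we get

$$E(1+\lambda)^{Z(y)}\le1+C\lambda N\theta^\beta\sum_{r\ge1}2^{1-r}\le1+C\theta^{\beta-1}.\qquad∎$$

**3.6. Theorem.** *There is a constant $C_*$ such that $\mathcal R_n(\infty,C_*\sigma_n)\to1/2-h$.*

**Proof.** Use Lemma 3.3 with $M=\lfloor C_*\sigma_n\rfloor$. Take $C_*$ so large that $(1+\rho)^2\le1+c_1\sigma_n^{-2}$.

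For $g\in\Sigma$, call pixel $(i,j)$ *active* if $\tau_i<j<\tau_i+2$. Each line has at most two active pixels. By (2.2), at any other pixel with $j\ge2$ the signal equals $I(j\le\tau_i)$ almost surely.

Associate with $g$ independent errors as follows:

- At an active pixel, $\xi_{ij}$ has law $\nu_0$.
- At an inactive pixel with $j\ge2$, the variable $\xi_{ij}+I(j\le\tau_i)$ has law $\mu$.
- At the remaining pixels, $\xi_{i1}=0$.

These errors are bounded by $M$ and do not involve the shifts. Let $P_g$ be the resulting law of the data.

Under the reference law $P_0$, let the shifts be as before, let $Y_{i1}=I(U_i\le1)$, and let the other $Y_{ij}$ be i.i.d. with law $\mu$, independently of the shifts. Then

$$\mathcal L_g:=\frac{dP_g}{dP_0}=\prod_{(i,j)\text{ active}}\frac{d\nu_{e_{ij}}}{d\mu}(Y_{ij}),\qquad e_{ij}=I(U_i\ge j-\tau_i).$$

Compute $E_0\mathcal L_g\mathcal L_{g'}$ conditionally on the shifts. A pixel active for only one edge contributes a factor $1$. A pixel active for both contributes at most $1+\rho$, by the Cauchy–Schwarz inequality. Such a pixel can occur on line $i$ only if $|\tau_i-\tau_i'|<2$. Therefore

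$$E_0\mathcal L_g\mathcal L_{g'}\le(1+c_1\sigma_n^{-2})^{\operatorname{card}\{i:\,|\tau_i-\tau'_i|<2\}}. \tag{3.3}$$

Consider the two priors $g=h+\epsilon_n+W$ and $g=1-h-2\epsilon_n+W$, both supported on $\Sigma$. For either prior, average (3.3) over two independent draws, applying (3.1) conditionally on the second draw. The density of the mixture of the $P_g$ has second moment $1+o(1)$ under $P_0$. Hence both mixtures are within $o(1)$ of $P_0$ in total variation.

The edges under the two priors are within $2\epsilon_n$ of $h$ and $1-h$, respectively. By (2.3), the two Bayes risks add up to at least $1-2h-o(1)$. The matching upper bound was noted in Section 2. ∎

**3.7. Corollary.** *For $2\le q<\infty$ and $\sigma\ge1$, one has $\mathcal R_n(q,\sigma)\ge c\min\{1,(\sigma/\sigma_n)^q\}$.*

**Proof.** Take any array with law in $\Xi(\infty,C_*\sigma_n)$. Multiply it by one independent Bernoulli variable with mean $\pi=\min\{1,(\sigma/(C_*\sigma_n))^q\}$. The new law belongs to $\Xi(q,\sigma)$. Thus $\mathcal R_n(q,\sigma)\ge\pi\,\mathcal R_n(\infty,C_*\sigma_n)$. ∎

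## 4. Multiscale Correlation Procedure

Since the errors can imitate any picture, we test a proposed edge by correlating pixel values with the shifts.

Put $B=c_0\sigma_n$, where the small constant $c_0=c_0(\gamma,L)$ is fixed in the proof of Lemma 5.2. Define the truncation $T(z)=\max\{-B,\min\{z,B+1\}\}$. For a proposed height $y$, measured in pixels, let

$$j(y)=\lfloor y+3/2\rfloor,\qquad u=j(y)-y\in(1/2,3/2].$$

For $0<t\le1/2$, the *score* of $y$ on line $i$ is

$$S_i(y,t)=T(Y_{i,j(y)})\,\big[I(u\le U_i<u+t)-I(u-t\le U_i<u)\big]. \tag{4.1}$$

We set it to zero if $j(y)\notin\{2,\dots,N\}$. This can happen only when $|y-\tau_i|\ge t$.

**4.1. Lemma.** *Given $\xi$, the scores of fixed heights on different lines are independent. Each is nonzero with conditional probability at most $t$. If $2\le j(y)\le N$, then*

$$|S_i(y,t)|\le1+\min\{B,|\xi_{i,j(y)}|\},\qquad E[S_i(y,t)\mid\xi]=\frac a2\,(t-|y-\tau_i|)_+,$$

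*where $0\le a\le1$, and $a=1$ whenever $|\xi_{i,j(y)}|\le B$.*

**Proof.** Put $j=j(y)$ and $a=T(\xi_{ij}+1)-T(\xi_{ij})$. By (2.2),

$$T(Y_{ij})=T(\xi_{ij})+a\,I(U_i\ge u+y-\tau_i).$$

The interval $[u-t,u+t]$ lies in $[0,2]$, where $U_i$ has density $1/2$. Hence the bracket in (4.1) has mean zero, and $T(\xi_{ij})$ contributes nothing to the expectation. Integrating the remaining indicator against the bracket gives $(t-|y-\tau_i|)_+/2$. The other assertions are immediate. ∎

A height that is wrong by half a pixel has mean score zero, so the score gives no indication of where to look. We therefore search over whole curves, first on long intervals and then on shorter ones.

Let $\Delta_n$ be the smallest power of two that is at least $n^{-1/(\gamma+1)}$. Consider the dyadic intervals $J=(x_J,x_J+\Delta]\subset(0,1]$ with $\Delta\ge\Delta_n$. Write $\|\cdot\|_J$ for the supremum norm on $J$, and $m$ for the number of points $i/N$ in $J$. Then $N\Delta/2\le m\le2N\Delta$, and $m\to\infty$ uniformly.

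There is a constant $\Lambda=\Lambda(k)$ such that, for polynomials $P$ of degree at most $k$,

$$|P(i/N)|\le1\text{ for more than }m/8\text{ points }i/N\in J\quad\Longrightarrow\quad\|P\|_J\le\Lambda. \tag{4.2}$$

Indeed, one can select $k+1$ of these points at mutual distances at least $\Delta/(32(k+1))$ and apply Lagrange interpolation. Put

$$A=2^\gamma(L+1),\qquad D=(5\Lambda+1)A.$$

As in KT, we discretize the polynomials on each dyadic interval:

$$\mathcal P_J=\Big\{\Delta^\gamma\sum_{l=0}^kz_l\Big(\frac{x-x_J}\Delta\Big)^l:z_l\in\mathbb Z\Big\}.$$

Let $\delta_0$ be the largest power of two with $4AN\delta_0^\gamma\le1$. For an interval $J$ of length $\Delta$, set

$$\delta=\min\{\Delta,\delta_0\},\qquad r=\Delta/\delta,\qquad t=2AN\delta^\gamma\le1/2.$$

Divide $J$ into consecutive dyadic cells $Q_1,\dots,Q_r$ of length $\delta$. A *chain* on $J$ is a function $f$ that equals some $p_l\in\mathcal P_{Q_l}$ on each $Q_l$, with

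$$\|p_l-p_{l-1}\|_{Q_l}\le2A\delta^\gamma,\qquad l=2,\dots,r.$$

Its score is $S_J(f)=\sum_{i/N\in J}S_i(Nf(i/N),t)$.

The procedure assigns a polynomial $\hat P_J$ to each $J$, in order of decreasing length. Let $P'$ be the polynomial assigned to the parent of $J$, with $P'=0$ if $J=(0,1]$. A pair $(P,f)$ is *admissible* if $P\in\mathcal P_J$, $f$ is a chain on $J$, and

$$\|P-P'\|_J\le(2^\gamma D+A)\Delta^\gamma,\qquad\|f-P\|_J\le2A\Delta^\gamma. \tag{4.3}$$

Choose an admissible pair maximizing $S_J(f)$, breaking ties by a fixed rule, and put $\hat P_J=P$. If there is no admissible pair, put $\hat P_J=P'$.

Finally, let $g_n^*=\hat P_J$ on each interval of length $\Delta_n$. Let $G_n^*$ be the closure of the part of the unit square below $g_n^*$.

**4.2. Theorem.** *Let $g\in\Sigma$. Let $\xi$ be any array independent of the shifts with $E\xi_{ij}^2\le\sigma^2$ for all $i,j$, where $\sigma\ge1$. Then*

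$$E\,d(G,G_n^*)\le\sup_{0<x\le1}E|g_n^*(x)-g(x)|\le C\Big(\frac{\sigma^2}n\Big)^{\gamma/(\gamma+1)}+C\max_{i,j}P(|\xi_{ij}|>c_0\sigma_n).$$

*The estimator uses only $\gamma$ and $L$. It can be computed in a number of arithmetic operations polynomial in $n$.*

Together with Section 3, this gives the main results.

**4.3. Theorem.** *In model (2.1), for each $2\le q<\infty$ and uniformly in $\sigma\ge1$,*

$$\mathcal R_n(q,\sigma)\asymp\min\Big\{1,\ \Big(\frac{\sigma^2}n\Big)^{\gamma/(\gamma+1)}+\Big(\frac\sigma{\sigma_n}\Big)^q\Big\}.$$

*The estimator $G_n^*$ attains this rate. The rate is unchanged if all errors are required to have mean zero.*

**4.4. Corollary.** *For fixed $\sigma\ge1$ and $2\le q<\infty$, the minimax rate over $\Xi(q,\sigma)$ is $n^{-\gamma/(\gamma+1)}$ if and only if*

$$q\ge\frac{4\gamma^2}{\gamma^2-1}.$$

*For smaller $q$ it is $n^{-q(\gamma-1)/(4\gamma)}$.*

For $\gamma=2$, the rate $n^{-2/3}$ thus requires exactly $16/3$ moments. The rate of KT holds for every Gaussian array independent of the shifts with bounded means and variances, whatever its covariance.

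**4.5. Theorem.** *In model (2.1), there are positive constants $c_0,C_*$ such that, uniformly in the indicated ranges,*

$$\mathcal R_n(\infty,\sigma)\asymp(\sigma^2/n)^{\gamma/(\gamma+1)}\quad\text{for }1\le\sigma\le c_0\sigma_n,$$

$$\mathcal R_n(\infty,\sigma)=1/2-h+o(1)\quad\text{for }\sigma\ge C_*\sigma_n.$$

At $\sigma=c_0\sigma_n$ the risk is of order $1/N$, the width of a pixel. Multiplying the noise level by a constant raises it to the risk of an estimator that uses no data.

## 5. Proofs

Fix $g\in\Sigma$ and an error law as in Theorem 4.2. Put $p_n=\max_{i,j}P(|\xi_{ij}|>B)$.

For an interval $J$, let $g_J\in\mathcal P_J$ be the Taylor polynomial of $g$ at $x_J$, with its coefficients rounded to the nearest permitted values. Let $f_J$ equal $g_{Q_l}$ on each cell $Q_l$ of $J$. Let $\mathcal F_J$ be the set of chains $f$ on $J$ with

$$\|f-g\|_J\le(2^{\gamma+1}D+3A)\Delta^\gamma.$$

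These objects are not random. This is what allows the same observations to be used at every scale.

**5.1. Lemma.** *The function $f_J$ is a chain, and*

$$\|g_J-g\|_J\le A\Delta^\gamma,\qquad\|f_J-g\|_J\le A\delta^\gamma=\frac t{2N}.$$

*Moreover, $\operatorname{card}\mathcal F_J\le\exp(C_1r)$ with $C_1=C_1(\gamma,L)$.*

**Proof.** On $[x_J,x_J+2\Delta]\cap[0,1]$, the Taylor remainder is at most $L(2\Delta)^\gamma$ and the rounding error is at most $2^k\Delta^\gamma$. So $|g_J-g|\le A\Delta^\gamma$ there. Applied to the cells, this gives the bound for $f_J$. It also shows that both $g_{Q_{l-1}}$ and $g_{Q_l}$ are within $A\delta^\gamma$ of $g$ on $Q_l$. Hence $f_J$ is a chain.

All norms on polynomials of degree at most $k$ are equivalent. Thus at most $C(1+z)^{k+1}$ members of $\mathcal P_{Q_l}$ lie within $z\delta^\gamma$ of a given function on $Q_l$. A chain in $\mathcal F_J$ therefore has at most $Cr^{\gamma(k+1)}$ choices for its first piece and at most $C$ for each later piece. ∎

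**5.2. Lemma.** *If $c_0$ is small enough, then for every $J$,*

$$P\Big(\max_{f\in\mathcal F_J}\big|S_J(f)-E[S_J(f)\mid\xi]\big|\ge\frac{mt}{32}\Big)\le\frac{C\sigma^2}{n\Delta^{\gamma+1}}. \tag{5.1}$$

**Proof.** We have $N\Delta^\gamma=r^\gamma N\delta^\gamma\le r^\gamma$. Hence, on line $i$, the chains in $\mathcal F_J$ use only a fixed set of at most $Cr^\gamma$ pixels. Let $v_i$ be the maximum of $1+\min\{B,|\xi_{ij}|\}$ over this set, and put $v^2=m^{-1}\sum_{i/N\in J}v_i^2$. Then

$$v\le2B,\qquad Ev^2\le Cr^\gamma\sigma^2. \tag{5.2}$$

Suppose first that $r=1$. Then $\mathcal F_J$ has bounded cardinality and $mt\asymp n\Delta^{\gamma+1}$. By Lemma 4.1, the conditional variance of each $S_J(f)$ is at most $mtv^2$. Chebyshev's inequality and (5.2) give (5.1).

Suppose now that $r>1$, so that $\delta=\delta_0$. Then

$$t>2^{-\gamma-1},\qquad m\asymp r\sigma_n^2,\qquad n\Delta^{\gamma+1}\asymp r^{\gamma+1}\sigma_n^2.$$

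By Hoeffding's inequality and Lemma 5.1, the conditional probability of the event in (5.1) is at most

$$2\exp\Big(C_1r-\frac{mt^2}{2048\,v^2}\Big)\le2\exp\Big(C_1r-\frac{2c_2r\sigma_n^2}{v^2}\Big),$$

where $c_2=c_2(\gamma,L)>0$. Neither $C_1$ nor $c_2$ depends on $c_0$.

Choose $c_0$ so that $c_2/(4c_0^2)\ge C_1+1$. Since $v\le2c_0\sigma_n$, the last expression is at most

$$2e^{-r}\exp(-c_2\sigma_n^2/v^2)\le Ce^{-r}v^2/\sigma_n^2.$$

By (5.2), its expectation is at most $Ce^{-r}r^\gamma\sigma^2/\sigma_n^2\le C\sigma^2/(r^{\gamma+1}\sigma_n^2)$. This is (5.1). ∎

Call $J$ *successful* if $\|\hat P_J-g\|_J\le D\Delta^\gamma$. Call $J$ a *first failure* if it is not successful but all its dyadic ancestors are.

**5.3. Lemma.** *The probability that $J$ is a first failure is at most*

$$2p_n+C\min\Big\{1,\frac{\sigma^2}{n\Delta^{\gamma+1}}\Big\}.$$

**Proof.** The chain $f_J$ uses one fixed pixel on each of the $m$ lines. By Markov's inequality, with probability at least $1-2p_n$, at least half of these pixels satisfy $|\xi_{ij}|\le B$. Assume this. Assume also that the event in (5.1) does not occur and that all ancestors of $J$ are successful. It suffices to show that $J$ is successful.

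We have

$$\|P'-g\|_J\le2^\gamma D\Delta^\gamma. \tag{5.3}$$

For $J=(0,1]$ this holds because $P'=0$ and $|g|\le1$. By (5.3), (4.3) and Lemma 5.1, the pair $(g_J,f_J)$ is admissible, and every admissible chain belongs to $\mathcal F_J$. Lemmas 4.1 and 5.1 give

$$E[S_J(f_J)\mid\xi]\ge\frac m2\cdot\frac t4=\frac{mt}8.$$

Suppose that $f\in\mathcal F_J$ satisfies $|f(i/N)-g(i/N)|<t/N$ on at most $m/8$ lines. Lemma 4.1 then gives $E[S_J(f)\mid\xi]\le mt/16$. All deviations are less than $mt/32$, so $S_J(f)<S_J(f_J)$.

Consequently the selected chain is within $t/N=2A\delta^\gamma$ of $g$ on more than $m/8$ lines. On those lines,

$$|\hat P_J-g_J|\le2A\Delta^\gamma+2A\delta^\gamma+A\Delta^\gamma\le5A\Delta^\gamma.$$

By (4.2), $\|\hat P_J-g\|_J\le(5\Lambda+1)A\Delta^\gamma=D\Delta^\gamma$. ∎

**Proof of Theorem 4.2.** Fix $x\in(0,1]$ and consider the dyadic intervals containing it. If all are successful, then $|g_n^*(x)-g(x)|\le D\Delta_n^\gamma$.

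Otherwise one of them, of length $\Delta$, is a first failure. Inequality (5.3) holds for that interval. By (4.3), the corrections made at that step and at all later steps are bounded by a geometric series with sum $C\Delta^\gamma$. Thus $|g_n^*(x)-g(x)|\le C\Delta^\gamma$.

Lemma 5.3 now gives

$$E|g_n^*(x)-g(x)|\le D\Delta_n^\gamma+C\sum_{\Delta=2^{-l},\ l\ge0}\Delta^\gamma\Big[p_n+\min\Big\{1,\frac{\sigma^2}{n\Delta^{\gamma+1}}\Big\}\Big].$$

The terms containing $p_n$ add up to at most $Cp_n$. Split the remaining sum at $\Delta=(\sigma^2/n)^{1/(\gamma+1)}$. Both parts are geometric and are at most $C(\sigma^2/n)^{\gamma/(\gamma+1)}$. The same bound holds for $D\Delta_n^\gamma$, because $\sigma\ge1$. Since $d(G,G_n^*)\le\int_0^1|g_n^*-g|$, the risk bounds follow.

It remains to count operations. There are $O(N)$ intervals, and on each of them (4.3) permits a bounded number of polynomials $P$. Given $P$, each cell has $O(r^{\gamma(k+1)})$ permitted pieces. The score is additive over cells, and the chain condition involves only neighbouring cells. The maximization is therefore a longest-path problem in a layered graph of polynomial size, which dynamic programming solves. Each constraint is an inequality for a polynomial of fixed degree on an interval, and is checked in a bounded number of operations. ∎

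**Proof of Theorem 4.3 and Corollary 4.4.** For a law in $\Xi(q,\sigma)$ we have $E\xi_{ij}^2\le\sigma^2$ and $p_n\le(\sigma/(c_0\sigma_n))^q$. The upper bound follows from Theorem 4.2 and $d\le1$.

For $\sigma^2\le n$, the lower bound follows from Lemma 3.4 and Corollary 3.7, since $\Xi(\infty,\sigma)\subset\Xi(q,\sigma)$. For $\sigma^2>n$, Corollary 3.7 alone suffices.

Multiplying a whole error array by one independent symmetric sign centres every error and preserves its $L^q$-norm. The risk of any estimator under the new law is at least half its risk under the old one. Hence requiring zero means does not change the rate.

The corollary follows by comparing the exponents $\gamma/(\gamma+1)$ and $q(\gamma-1)/(4\gamma)$. ∎

**Proof of Theorem 4.5.** If the errors are bounded by $\sigma\le c_0\sigma_n$, then $p_n=0$. Theorem 4.2 and Lemma 3.4 give the first assertion. The second follows from Theorem 3.6, because $\mathcal R_n(\infty,\sigma)$ is nondecreasing in $\sigma$ and never exceeds $1/2-h$. ∎
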